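# Affine Systems of Variational Inequalities in Banach Spaces: Polynomial Time for Quadratic Moduli, Stochastic-Game Hardness for All Other Power Types

Claude

*Autonomous unpublished manuscript*

We study the cost of solving a general system of variational inequalities in finite-dimensional Banach spaces whose moduli of smoothness and convexity have power types $r\le 2\le q$. We consider rational affine operators on a polyhedral sunny nonexpansive retract, given together with its retraction directions. If $r=q=2$, the limit of the relaxed extragradient method can be computed exactly, in time polynomial in the input length and in the constant of the moduli. If $r<q$, the problem over this class of spaces is at least as hard as solving simple stochastic games, even with constants independent of the dimension. In particular, this hardness occurs in uniformly convex and 2-uniformly smooth spaces. The hard norms are exponentially small convex perturbations of the $\ell_q$ norm. After explicit linear transformations, the fixed point equation of any contraction for the maximum norm, affine or not, becomes an inverse-strongly accretive equation in such a norm.

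## 1. Introduction

Consider a closed convex subset $C$ of a real Hilbert space $H$ and a mapping $A:C\to H$. The variational inequality of Stampacchia [1] asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Ceng et al. [2] coupled two such inequalities, and Aoyama et al. [3] carried (1.1) over to a smooth Banach space $E$ with normalized duality mapping $j$. The two developments meet in the following general system, studied in [4–6]. Given $A,B:C\to E$ and $\lambda,\mu>0$, find $(x^*,y^*)\in C\times C$ with
$$\begin{aligned}\langle \lambda Ay^*+x^*-y^*,j(x-x^*)\rangle&\ge0,\quad\forall x\in C,\\ \langle \mu Bx^*+y^*-x^*,j(x-y^*)\rangle&\ge0,\quad\forall x\in C.\end{aligned}\tag{1.2}$$
If there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$, then (1.2) is equivalent to
$$x^*=Q_CT_1y^*,\quad y^*=Q_CT_2x^*,\qquad\text{where } T_1=I-\lambda A,\ T_2=I-\mu B.\tag{1.3}$$

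Let $S$ be nonexpansive, and let $F$ be the set of common fixed points of $S$ and $Q_CT_1Q_CT_2$. Wang and Yang [6] proved that a relaxed extragradient iteration with anchor $u$ converges strongly to $Q_Fu$ when $F\neq\emptyset$. They assume that $E$ is uniformly convex and 2-uniformly smooth, that $A$ and $B$ are inverse-strongly accretive, and that $\lambda,\mu$ are small enough. Their theorem has the same form as its Hilbert space counterpart. We ask whether these geometric hypotheses also make the solution as easy to compute as it is in Hilbert space.

Anchored iterations reduce the residual at the rate $O(1/n)$ in every normed space [7], which gives a bound exponential in the number of bits of accuracy. In Euclidean space, fixed points of nonexpansive mappings can be approximated in time polynomial in the dimension and the number of bits [8]. For the norms $\ell_p$, polynomially many evaluations suffice [9, 10]. Polynomial time was obtained for even $p$ by Daskalakis et al. [11], and very recently for self-maps of the cube and every fixed $1\le p<\infty$ [12]. For the maximum norm, only quasipolynomial time is known [13]. That case contains simple stochastic games [14], and hence mean payoff and parity games [15, 16], for which polynomial algorithms have been sought for decades. Since the maximum norm is neither smooth nor strictly convex, one might expect the hypotheses of [6] to exclude this difficulty.

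In the present paper we show that they do not, and we identify the power types at which the difficulty appears. Suppose that the moduli of smoothness and convexity have power types $r\le2\le q$. Suppose also that $A,B,S$ are rational affine mappings and that $C$ is a polyhedron, given with rational retraction directions.

1. If $r=q=2$, then $Q_Fu$ can be computed exactly, in time polynomial in the input length and the constant of the moduli. The algorithm never evaluates the norm.
2. If $r<q$, then solving (1.2) over this class of spaces is at least as hard as solving simple stochastic games. For $r=2$, the hard instances satisfy all the hypotheses of [6].
3. If $r=2$, $q=2+1/k$, and $Q_C$ takes the positive parts of some coordinates, then $k$ bits of accuracy can be obtained in polynomial time. For any fixed $\theta>0$, obtaining $k^{1+\theta}$ bits is at least as hard as solving simple stochastic games.

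The reduction behind the second statement also applies to nonlinear mappings given by an oracle. It shows that extending the algorithms of [11, 12], for a single $q>2$, to all small convex $C^{1,1}$ perturbations of $\|\cdot\|_q^2$ would settle the case of the maximum norm. Our hardness statements are reductions, not unconditional lower bounds, and our algorithms are restricted to affine data.

The algorithms rest on the interior point method of Kojima et al. [17]. Our contribution there is to bound the parameter that governs its running time by the moduli of the space. Stochastic games are known to give complementarity problems with P-matrices [18], for which this parameter can be exponentially large [19]. Stabilizing a matrix by widely separated diagonal weights is an idea of Fisher and Fuller [20]. The new point is that, with such weights, a single norm with dimension-free moduli serves all contractions of the maximum norm with a given dimension and contraction constant.

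## 2. Preliminaries

All spaces below are smooth and finite-dimensional, so that $j=\nabla(\frac12\|\cdot\|^2)$ is continuous. We write $\langle\cdot,\cdot\rangle$ for the standard pairing of $\mathbb R^d$, and $t_\pm=\max\{\pm t,0\}$. A mapping $A$ is $\alpha$-inverse-strongly accretive if $\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

Let $1<r\le2\le q<\infty$ and $\kappa\ge1$. We denote by $\mathcal E(r,q,\kappa)$ the class of smooth spaces $E=(\mathbb R^d,\|\cdot\|)$, of any dimension, such that $\|x\|_\infty\le\|x\|\le2\|x\|_1$ and, for $x\ne y$,
$$\kappa^{-1}R^{2-q}\|x-y\|^q\le\langle x-y,jx-jy\rangle\le\kappa R^{2-r}\|x-y\|^r,\qquad R=\max\{\|x\|,\|y\|\}.\tag{2.1}$$
The first condition is a normalization, satisfied in any Auerbach basis. Condition (2.1) is the standard expression, through the duality mapping, of a modulus of convexity of power type $q$ and a modulus of smoothness of power type $r$; see [21].

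When $r=2$, integration of (2.1) gives
$$\|x+y\|^2\le\|x\|^2+2\langle y,jx\rangle+\kappa\|y\|^2,$$
so the best smooth constant $K$ of [6] satisfies $2K^2\le\kappa$. Since $\|x-y\|\le 2R$, we have $\mathcal E(r',q',\kappa)\subset\mathcal E(r,q,2^q\kappa)$ whenever $r\le r'$ and $q'\le q$. It is therefore enough to prove hardness for rational exponents, and we take $r,q$ rational throughout.

We need the following three known results.

**Lemma 2.1** (see [22]). *A retraction $Q$ of a smooth space $E$ onto a closed convex set $C$ is sunny and nonexpansive if and only if $\langle x-Qx,j(y-Qx)\rangle\le0$ for all $x\in E$ and $y\in C$.*

For each $x$, at most one point of $C$ can satisfy this inequality, as one sees by adding the inequalities for two such points.

**Lemma 2.2** (see [17]). *Let $M$ be a rational $N\times N$ matrix, let $y\in\mathbb Q^N$, and let a number $\chi\ge1$ be given with*
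$$\chi\sum_k\big(\xi_k(M\xi)_k\big)_+\ \ge\ \sum_k\big(\xi_k(M\xi)_k\big)_-,\quad\forall \xi\in\mathbb R^N.\tag{2.2}$$
*If the complementarity problem*
$$\xi\ge0,\qquad M\xi+y\ge0,\qquad\langle\xi,M\xi+y\rangle=0$$
*is solvable, then a solution can be found in time polynomial in $\chi$ and the binary length of $(M,y)$.*

Condition (2.2) defines the class $P_*((\chi-1)/4)$ of [17]. It holds if, for every $\xi$, there are positive weights $\theta_k$ with $\max\theta_k/\min\theta_k\le\chi$ and $\sum_k\theta_k\xi_k(M\xi)_k\ge0$.

**Lemma 2.3** (see [14]). *Deciding whether the value of a simple stochastic game exceeds $1/2$ reduces in polynomial time to the following problem. Given rational affine functions $f_i,f_i':\mathbb R^n\to\mathbb R$ with Lipschitz constants less than $1$ for the maximum norm, find the unique solution of*
$$y_i=\max\{f_i(y),f_i'(y)\},\quad i=1,\dots,n.\tag{2.3}$$

These are the value equations of Condon's stopping game, after a change of sign at the vertices of the minimizing player. The solution satisfies a nonsingular rational linear system. It therefore has polynomial length, and continued fractions recover it from an approximation with polynomially many correct bits.

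**Lemma 2.4.** *Let $q\ge2$, and let $j_0$ be the normalized duality mapping of $\|\cdot\|_q$. For $x\neq y$ and $R=\max\{\|x\|_q,\|y\|_q\}$,*
$$\frac{4}{q2^q}R^{2-q}\|x-y\|_q^q\le\langle x-y,j_0x-j_0y\rangle\le(q-1)\|x-y\|_q^2.\tag{2.4}$$

*Proof.* We recall the classical argument. The second derivative of $\frac12\|\cdot\|_q^2$ at $x\ne0$ in the direction $h$ is at most $(q-1)\|x\|_q^{2-q}\sum|x_i|^{q-2}h_i^2$. Hölder's inequality gives the upper bound.

Put $z=(x+y)/2$, $h=(x-y)/2$, and $\rho^2=(\|x\|_q^2+\|y\|_q^2)/2$. Since $|z_i|^q+|h_i|^q\le((x_i^2+y_i^2)/2)^{q/2}$, Minkowski's inequality yields
$$\|h\|_q^q\le\rho^q-\|z\|_q^q\le\tfrac q2R^{q-2}\big(\rho^2-\|z\|_q^2\big).$$
By convexity, $\langle x-y,j_0x-j_0y\rangle\ge2(\rho^2-\|z\|_q^2)$. The lower bound follows. $\square$

By a *retractable polyhedron* we mean a nonempty set $C=\{x:\langle x,n_k\rangle\le\beta_k,\ k=1,\dots,N\}$ together with vectors $a_k$, called retraction directions, such that
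$$\langle a_k,n_k\rangle=1,\qquad\operatorname{sgn}\langle a_k,jv\rangle=\operatorname{sgn}\langle v,n_k\rangle,\quad\forall v.\tag{2.5}$$
If $\beta_k=0$ and the vectors $a_k=n_k$ are the negatives of distinct unit coordinate vectors, we call $C$ a *coordinate cone*.

**Lemma 2.5.** *Let $C$ be a retractable polyhedron. Let $\mathcal L$ be an affine mapping whose linear part $L$ satisfies $\langle Lz,jz\rangle>0$ for $z\ne0$. Then there are $z\in C$ and $\pi_k\ge0$ with*
$$\mathcal Lz+\sum_k\pi_ka_k=0,\qquad\pi_k\big(\beta_k-\langle z,n_k\rangle\big)=0\quad\text{for all }k.\tag{2.6}$$
*Every such $z$ satisfies $\langle\mathcal Lz,j(z'-z)\rangle\ge0$ for all $z'\in C$.*

*Proof.* Fix $z_0\in C$. For $t>0$, put
$$\Phi_t(z)=\mathcal Lz+t\sum_k\big(\langle z,n_k\rangle-\beta_k\big)_+a_k.$$
By (2.5), each summand has nonnegative pairing with $j(z-z_0)$. By compactness and homogeneity, $\langle Lz,jz\rangle$ is at least a positive multiple of $\|z\|^2$. Hence $\langle\Phi_t(z),j(z-z_0)\rangle>0$ on a sphere about $z_0$ whose radius does not depend on $t$. The linear homotopy from $\Phi_t$ to $z\mapsto z-z_0$ has no zero on this sphere, so $\Phi_t$ has a zero $z_t$ inside it.

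Pairing $\Phi_t(z_t)=0$ with $j(z_t-z_0)$ gives
$$\big(\langle z_t,n_k\rangle-\beta_k\big)_+\langle a_k,j(z_t-z_0)\rangle=O(1/t).$$
Thus, by (2.5), any cluster point $z$ of $z_t$ as $t\to\infty$ lies in $C$. Along the corresponding subsequence, $-\mathcal Lz_t$ eventually belongs to the cone generated by those $a_k$ for which $\langle z,n_k\rangle=\beta_k$. This cone is closed, which proves (2.6). The last assertion follows from (2.5) and (2.6). $\square$

*Remark 2.6.* Taking $\mathcal Lz=z-x$ and using Lemma 2.1, we see that a retractable polyhedron is a sunny nonexpansive retract. For a coordinate cone, $Q_C$ takes the positive parts of the constrained coordinates.

Conversely, in a space of $\mathcal E(r,q,\kappa)$, every polyhedral sunny nonexpansive retract with nonempty interior has retraction directions. Choose $x\notin C$ close to a relative interior point of the $k$th facet, and put $a=x-Q_Cx$. By Lemma 2.1, $Q_Cx$ is not interior to $C$, so it is a relative interior point of the same facet. Hence $\langle a,jv\rangle\le0$ whenever $\langle v,n_k\rangle\le0$. Since $j$ is odd and strictly monotone, a positive multiple of $a$ satisfies (2.5).

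**Lemma 2.7.** *Let $C$ be a retractable polyhedron in $E\in\mathcal E(r,q,\kappa)$. For $v\neq0$ and $t=\langle v,n_k\rangle$,*
$$\kappa^{-1}\|v\|^{2-q}\|ta_k\|^q\le t\,\langle a_k,jv\rangle\le\kappa\|v\|^{2-r}\|ta_k\|^r.\tag{2.7}$$

*Proof.* Put $v_0=v-ta_k$. By (2.5), $\langle a_k,jv_0\rangle=0$. Hence $\|v_0\|^2=\langle v,jv_0\rangle$, so $\|v_0\|\le\|v\|$. Also, $t\langle a_k,jv\rangle=\langle v-v_0,jv-jv_0\rangle$. Now apply (2.1). $\square$

The last lemma provides a smooth running maximum. Let $0<\gamma\le1/2$, $\delta=\gamma/(4d)$, and $H=10\cdot2^d/\delta$. For $v\in\mathbb R^d$, define
$$\nu(a,b)=\frac1{2\delta}\int_1^{1+2\delta}\max\{t|a|,|b|\}\,dt,\qquad m_0=0,\qquad m_k(v)=\nu\big(m_{k-1}(v),v_k\big).\tag{2.8}$$

**Lemma 2.8.** *For $1\le k\le d$, the function $m_k$ is a seminorm that depends only on $v_1,\dots,v_k$, and it has the following properties.*

(a) $\max_{i\le k}|v_i|\le m_k(v)\le(1+\gamma/2)\max_{i\le k}|v_i|$.

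(b) $m_k(v+h)^2+m_k(v-h)^2\le2m_k(v)^2+2Hm_k(h)^2$.

(c) *The seminorm $m_k$ is differentiable wherever it is positive. If $\partial_im_k(v)\ne0$, then $|v_i|>|v_{i'}|$ for all $i'<i$, the derivative has the sign of $v_i$, and $|\partial_im_k(v)|\le\frac54|\partial_im_i(v)|$.*

*Proof.* The function $\nu$ is a norm, nondecreasing in $|a|$ and $|b|$. It lies between $\max\{|a|,|b|\}$ and $(1+\delta)\max\{|a|,|b|\}$. Since $(1+\delta)^d\le1+\gamma/2\le5/4$, the first assertion and (a) follow.

For $a,b\ge0$, not both zero, we have
$$\nu(a,b)=\begin{cases}(1+\delta)a,& b\le a,\\ (1+\delta)a+(b-a)^2/(4\delta a),& a\le b\le(1+2\delta)a,\\ b,& b\ge(1+2\delta)a.\end{cases}$$
Thus $\nu$ is $C^1$ away from the origin. In the middle sector, $\nu\le2a$, and the second derivative of $\nu$ in the direction $h$ is
$$\frac{(h_2-bh_1/a)^2}{2\delta a}\le\frac{9\nu(h)^2}{2\delta a}.$$
Hence the second derivative of $\nu^2$ is at most $20\nu(h)^2/\delta$ in every sector, and
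$$\nu(z+h)^2+\nu(z-h)^2\le2\nu(z)^2+20\nu(h)^2/\delta.\tag{2.9}$$
Moreover, $\partial_a\nu^2\le2(1+2\delta)(1+\delta)a\le4a$. Therefore
$$\nu(\bar a,b)^2-\nu(a,b)^2\le2(\bar a^2-a^2),\quad 0\le a\le\bar a.\tag{2.10}$$

Suppose that (b) holds for $m_{k-1}$ with a constant $H_{k-1}$. Put $a=m_{k-1}(v)$, $a^\pm=m_{k-1}(v\pm h)$, and $\bar a=(a^++a^-)/2$. Then
$$|a^+-a^-|/2\le m_{k-1}(h),\qquad 0\le\bar a^2-a^2\le H_{k-1}m_k(h)^2.$$
Applying (2.9) at $z=(\bar a,v_k)$, and then (2.10), we obtain (b) for $m_k$ with $H_k=2H_{k-1}+10/\delta$. Starting from $H_0=0$, we get $H_k\le H$.

By (b), the convex function $m_k^2$ is differentiable. As a function of $v_i$ alone, $m_k$ is even and convex, and it takes its minimum at every point of $[-m_{i-1}(v),m_{i-1}(v)]$. So a nonzero derivative requires $|v_i|>m_{i-1}(v)$ and has the sign of $v_i$. Finally, $\nu$ is $(1+\delta)$-Lipschitz in its first variable, which gives $|\partial_im_k|\le(1+\delta)^{k-i}|\partial_im_i|$. $\square$

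## 3. Main Results

We begin with the construction that transfers the maximum norm into the class $\mathcal E(r,q,\kappa)$.

**Theorem 3.1.** *Let $1<r\le2\le q<\infty$ with $r<q$, and put $\kappa=\lceil q4^q\rceil$. Let $d,b$ be positive integers, $\gamma=2^{-b}$, and $\omega\in\{0,1\}$. Then there are an explicit space $E=(\mathbb R^d,\|\cdot\|)$, invertible rational matrices $U,D$, and a rational number $c\in(0,1)$, all depending only on these parameters, with the following properties.*

(1) *The space $E$ belongs to $\mathcal E(r,q,\kappa)$. Moreover, $\frac12\|x\|^2=\frac12\|x\|_q^2+\Theta(x)$, where $\Theta$ is convex and differentiable, $0\le\Theta(x)\le\frac\gamma2\|x\|_q^2$, and*
$$\langle x-y,\nabla\Theta(x)-\nabla\Theta(y)\rangle\le\gamma\max\{\|x\|_q,\|y\|_q\}^{2-r}\|x-y\|_q^r.\tag{3.1}$$

(2) *We have $\operatorname{sgn}(jx)_k=\operatorname{sgn}x_k$ for all $x$ and all even $k$. If $\omega=0$, this holds for all $k$.*

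(3) *For every mapping $T:\mathbb R^d\to\mathbb R^d$ with $\|Tv-Tv'\|_\infty\le(1-\gamma)\|v-v'\|_\infty$, the operator*
$$A=c\,UD(I-T)U^{-1}\tag{3.2}$$
*is $\kappa$-inverse-strongly accretive in $E$, and $I-A$ is a contraction of $E$ with constant $1-c/16$.*

*For fixed $r$ and $q$, one can compute $U,D,c$ in time polynomial in $d+b$.*

*Proof.* We divide the proof into five steps.

*Step 1. The construction.* With $H$ as in Lemma 2.8, put
$$\eta=\frac{\gamma}{162Hd^2},\qquad W_0=\frac{65d^3}{\eta\gamma}.$$
Let $\tau$ be the largest power of $1/2$ with $(8\tau)^{q-r}\le(2W_0)^{-2}$. Let $\sigma$ be the least power of $2$ with $W:=\sigma\tau^r\ge W_0$. Then $W<2W_0$, and so
$$\tau\le1/8,\qquad(8\tau)^{q-r}\le W^{-2}.\tag{3.3}$$
The existence of $\tau$ is the only point at which the strict inequality $r<q$ is needed.

Put $\omega_k=\omega$ for even $k$, and $\omega_k=0$ for odd $k$. Define
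$$(Uv)_k=\tau^k(v_k-\omega_kv_{k-1}),\qquad D=\operatorname{diag}(\sigma,\sigma^2,\dots,\sigma^d).$$
For $x=Uv$, define
$$g(x)=\Big(\sum_{k=1}^d\tau^{rk}m_k(v)^r\Big)^{1/r},\qquad\|x\|^2=\|x\|_q^2+\eta\,g(x)^2.\tag{3.4}$$
Both $g$ and $\|\cdot\|$ are norms. Since $\tau^kv_k=x_k+\omega_k\tau x_{k-1}$, we have
$$\tau^k|v_k|\le2\|x\|_\infty,\qquad|x_k|\le2\tau^k\max_{i\le k}|v_i|.\tag{3.5}$$
Together with Lemma 2.8(a) and $\tau\le 1/8$, this gives
$$\tfrac12\|x\|_q\le g(x)\le3d\|x\|_q,\qquad g(x)\le\|v\|_\infty.\tag{3.6}$$

*Step 2. Proof of (1).* Put $\Theta=\eta g^2/2$. The bound on $\Theta$ follows from (3.6). Since $t\mapsto t^{r/2}$ is concave and subadditive, Lemma 2.8(b) remains true with the exponent $2$ replaced by $r$. Summing over $k$, we get
$$g(x+h)^r+g(x-h)^r\le2g(x)^r+2Hg(h)^r.$$

Let $a=g(x)$, and let $\bar a$ be the mean of $g(x+h)$ and $g(x-h)$. Then $a\le\bar a\le a+g(h)$, and
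$$\bar a^2-a^2\le\tfrac2r\bar a^{2-r}(\bar a^r-a^r)\le2H\bar a^{2-r}g(h)^r.$$
Since $g(x+h)^2+g(x-h)^2\le2\bar a^2+2g(h)^2$, it follows that
$$g(x+h)^2+g(x-h)^2-2g(x)^2\le6H\big(g(x)+g(h)\big)^{2-r}g(h)^r.\tag{3.7}$$
In particular, the convex function $\Theta$ is differentiable.

Let $h=x-y$ and $R=\max\{\|x\|_q,\|y\|_q\}$. By convexity, the left side of (3.1) is at most
$$\Theta(x+h)-\Theta(x)-\Theta(y)+\Theta(y-h).$$
This is the sum of the second differences of $\Theta$, with step $h$, at $x$ and at $y$. By (3.6) and (3.7), each of them is at most $81\eta Hd^2R^{2-r}\|h\|_q^r$. This proves (3.1).

Finally, $j=j_0+\nabla\Theta$, the mapping $\nabla\Theta$ is monotone, and $\|x\|_q\le\|x\|\le\sqrt2\|x\|_q$. Lemma 2.4 and (3.1) now give (2.1), with upper constant $2q$ and lower constant $4/(q2^{3q/2})$. Thus $E\in\mathcal E(r,q,\kappa)$.

*Step 3. Proof of (2).* Let $x=Uv\ne0$, and put
$$p_i=\frac1r\frac{\partial}{\partial v_i}\,g(Uv)^r=\sum_{k\ge i}\tau^{rk}m_k(v)^{r-1}\partial_im_k(v),\tag{3.8}$$
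where the terms with $m_k(v)=0$ are zero. For every $z\in\mathbb R^d$,
$$\langle Uz,jx\rangle=\|x\|_q^{2-q}\sum_k(Uz)_k|x_k|^{q-1}\operatorname{sgn}x_k+\eta\,g(x)^{2-r}\sum_iz_ip_i.\tag{3.9}$$
If $p_k\ne0$, then Lemma 2.8(c) shows that $p_k$, $v_k$, and $x_k$ have the same nonzero sign. If $k$ is even or $\omega=0$, then $Ue_k=\tau^ke_k$, where $e_k$ is the $k$th coordinate vector. Taking $z=e_k$ in (3.9) proves (2).

*Step 4. The main estimate.* We claim that
$$\|w-v\|_\infty\le(1-\gamma)\|v\|_\infty\quad\Longrightarrow\quad\langle UDw,j(Uv)\rangle\ge\tfrac18\|Uv\|^2.\tag{3.10}$$
By homogeneity, we may assume that $\|v\|_\infty=1$. Then $|w_i|\le2$ for all $i$. Write $x=Uv$ and $g=g(x)$.

Euler's identity and Lemma 2.8 give
$$\sum_i|\partial_im_d|\,|v_i|=m_d\ge1,\qquad\sum_i|\partial_im_d|\le1+\gamma/2.$$
Hence $\sum_i|\partial_im_d|\,(|v_i|-1+\gamma)\ge\gamma/2$, and there is an index $l$ with
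$$|\partial_lm_d|\,\big(|v_l|-1+\gamma\big)\ge\frac{\gamma}{2d}.\tag{3.11}$$
In particular, $m_l\ge|v_l|>1-\gamma\ge1/2$. The numbers $v_l,w_l,x_l,p_l$ have the same sign, and $|w_l|\ge|v_l|-1+\gamma$.

We apply (3.9) with $z=Dw$ and begin with the second sum. Keeping only the term $k=l$ of (3.8), and using (3.11) and Lemma 2.8(c), we find
$$\sigma^lw_lp_l\ge W^l\cdot\frac12\cdot\frac45\cdot\frac\gamma{2d}=\frac{\gamma W^l}{5d}.$$
If $i>l$ and $p_i\ne0$, then $|v_i|>|v_l|>1-\gamma$, so $w_ip_i\ge0$. For $i<l$, the bound $|p_i|\le2d\tau^{ri}$ gives $|\sigma^iw_ip_i|\le4dW^{l-1}$. Consequently,
$$\sum_i\sigma^iw_ip_i\ge W^{l-1}\Big(\frac{\gamma W}{5d}-4d^2\Big).\tag{3.12}$$

For the first sum, put $t_k=|x_k|/\|x\|_q\le1$. By (3.5) and (3.6),
$$\|x\|_q^{2-q}|x_k|^{q-1}=\|x\|_q^{2-r}|x_k|^{r-1}t_k^{q-r}\le2g^{2-r}\tau^{k(r-1)}t_k^{q-r}.$$
Since $(UDw)_k=\tau^k(\sigma^kw_k-\omega_k\sigma^{k-1}w_{k-1})$, the contribution of the index $k$ has absolute value at most $8g^{2-r}W^kt_k^{q-r}$. We distinguish three cases.

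- If $k<l$, this is at most $8g^{2-r}W^{l-1}$.
- If $k>l$, we use $\|x\|_q\ge\tau^l|v_l|/2\ge\tau^l/4$ to get $t_k\le(8\tau)^{k-l}$. By (3.3), $W^kt_k^{q-r}\le W^{2l-k}\le W^{l-1}$, and the same bound holds.
- If $k=l$, the part containing $w_l$ is nonnegative. The part containing $w_{l-1}$ has absolute value at most $4g^{2-r}W^{l-1}$.

Combining these bounds with (3.12), and using $\eta\le1$ and $W\ge W_0$, we obtain
$$\langle UDw,jx\rangle\ge g^{2-r}W^{l-1}\big(13d^2-4d^2-8d\big)\ge g^{2-r}.$$
By (3.6), $g^{2-r}\ge g^2\ge\|x\|_q^2/4\ge\|x\|^2/8$. This proves (3.10).

*Step 5. Proof of (3).* Put
$$A_0=UD(I-T)U^{-1},\qquad\Lambda=16d(\sigma/\tau)^d,\qquad c=(32\kappa\Lambda^2)^{-\lceil1/(r-1)\rceil}.$$
Given $x',x''$, let $x=x'-x''=Uv$ and $y=A_0x'-A_0x''$. Then $y=UDw$ with $w$ as in (3.10). By (3.10) and (3.5),
$$\langle y,jx\rangle\ge\tfrac18\|x\|^2,\qquad\|y\|\le8d\sigma^d\|v\|_\infty\le\Lambda\|x\|.$$
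Since $c\le1/(32\kappa\Lambda^2)$, it follows that $\langle cy,jx\rangle\ge\kappa\|cy\|^2$. Moreover, $c\Lambda\le1$, so convexity and (2.1) give
$$\begin{aligned}\|x-cy\|^2&\le\|x\|^2-2c\langle y,jx\rangle+2\langle cy,jx-j(x-cy)\rangle\\&\le\big(1-c/4+4\kappa(c\Lambda)^r\big)\|x\|^2\\&\le(1-c/8)\|x\|^2.\end{aligned}$$
This proves (3). Finally, $\log W_0=O(d+b)$, so all the numbers that define $U,D,c$ have polynomial length and can be computed in polynomial time. $\square$

We now fix the computational problem. An *affine instance* in $E$ consists of the following rational data:

- a retractable polyhedron $C$, given by $(n_k,\beta_k,a_k)$;
- affine mappings $A,B,S:\mathbb R^d\to\mathbb R^d$ and numbers $\lambda,\mu>0$ such that $T_1,T_2,S$ are nonexpansive and $F\ne\emptyset$;
- a point $u\in C$.

As in Lemma 2.1, $Q_Fu$ denotes the unique point $\bar x\in F$ with $\langle u-\bar x,j(x-\bar x)\rangle\le0$ for all $x\in F$. We say that a pair $(x,y)$ has *$s$ bits of accuracy* if, for every solution $(x^*,y^*)$ of (1.2),
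$$\|x-Q_CT_1y\|+\|y-Q_CT_2x\|\le2^{-s}\big(\|x^*\|+\|y^*\|\big).\tag{3.13}$$

**Theorem 3.2.** *Let $1<r\le2\le q<\infty$.*

(1) *Suppose that $r=q=2$. Given $\kappa$ and an affine instance in a space of $\mathcal E(2,2,\kappa)$, one can compute $\bar x=Q_Fu$ and $\bar y=Q_CT_2\bar x$ exactly, in time polynomial in $\kappa$ and the length of the instance. No access to the norm is needed.*

(2) *Suppose that $r<q$, and put $\kappa=\lceil q4^q\rceil$. If affine instances in $\mathcal E(r,q,\kappa)$ can be solved to $s$ bits of accuracy in time polynomial in $s$ and their length, then simple stochastic games can be decided in polynomial time. This remains true if the norm is one of the explicit norms (3.4), $C$ is a coordinate cone, $S=I$, $\lambda=\mu=1$, and $A=B$ is $\kappa$-inverse-strongly accretive.*

*Proof.* Steps 1–3 prove (1), and Step 4 proves (2).

*Step 1. A regularized problem.* Give $E\times E$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$, so that $j(x,y)=(jx,jy)$. Then $C\times C$ is a retractable polyhedron. We keep the notation $n_k,\beta_k,a_k$ for its data; each constraint involves only one factor. For $z=(x,y)$ and $\varepsilon>0$, put
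$$\mathcal Nz=(x-T_1y,\ y-T_2x),\qquad\mathcal L_\varepsilon z=\mathcal Nz+\big(x-Sx+\varepsilon(x-u),\ 0\big).$$
Since $T_1,T_2,S$ are nonexpansive, $\mathcal N$ is accretive, and the linear part $L_\varepsilon$ of $\mathcal L_\varepsilon$ satisfies
$$\langle L_\varepsilon z,jz\rangle\ge(\|x\|-\|y\|)^2+\varepsilon\|x\|^2>0,\quad z\ne0.\tag{3.14}$$
So $L_\varepsilon$ is invertible, and Lemma 2.5 shows that (2.6) is solvable for $\mathcal L_\varepsilon$.

Substitute $\pi_k=\xi_k/\|a_k\|_\infty^2$ and eliminate $z$. We obtain a solvable complementarity problem whose matrix is given by
$$(M\xi)_k=\langle h,n_k\rangle,\qquad h=L_\varepsilon^{-1}\sum_i\frac{\xi_ia_i}{\|a_i\|_\infty^2}.\tag{3.15}$$
Apply Lemma 2.7 in the factor to which the $k$th constraint belongs. Since $\|a_k\|_\infty\le\|a_k\|\le2d\|a_k\|_\infty$, we get
$$\frac{\langle a_k,jh\rangle}{\|a_k\|_\infty^2}=\theta_k(M\xi)_k\quad\text{for some }\theta_k\in[\kappa^{-1},4d^2\kappa].$$
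Therefore
$$\sum_k\theta_k\xi_k(M\xi)_k=\langle L_\varepsilon h,jh\rangle\ge0.$$
Thus (2.2) holds with $\chi=4d^2\kappa^2$, which does not depend on $\varepsilon$. By Lemma 2.2, we can solve (2.6) in time polynomial in $\kappa$, the length of the instance, and the length of the rational number $\varepsilon$.

*Step 2. Dependence on $\varepsilon$.* Let $\mathcal I$ be an index set for which the vectors $a_k$, $k\in \mathcal I$, are linearly independent. Consider the square linear system
$$\mathcal L_\varepsilon z+\sum_{k\in \mathcal I}\pi_ka_k=0,\qquad\langle z,n_k\rangle=\beta_k\quad(k\in \mathcal I).\tag{3.16}$$
It is nonsingular for every $\varepsilon>0$. Indeed, a solution of the homogeneous system has $\langle a_k,jz\rangle=0$ for $k\in\mathcal I$, by (2.5). Then (3.14) gives $z=0$, and independence gives $\pi=0$.

By Cramer's rule, the coordinates of $z$, the numbers $\pi_k$, and all the slacks $\beta_k-\langle z,n_k\rangle$ are quotients of integer polynomials in $\varepsilon$ of degree at most $d$. Their coefficients are bounded by $2^P$, where $P$ is a fixed polynomial in the length of the instance and does not depend on $\mathcal I$. A nonzero polynomial of this kind has no root in $(0,\varepsilon_0]$, where $\varepsilon_0=2^{-P-2}$, because its lowest nonzero term dominates the others there.

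We solve (2.6) for $\varepsilon=\varepsilon_0$. By Carathéodory's elimination, we arrange that the support $\mathcal I$ of $\pi$ indexes independent vectors. The multipliers and slacks given by (3.16) keep their signs on $(0,\varepsilon_0]$. Hence the solution $z_\varepsilon=(x_\varepsilon,y_\varepsilon)$ of (3.16) solves (2.6) on that whole interval. The rational function $\varepsilon\mapsto z_\varepsilon$ is computed in polynomial time by interpolating the determinants.

*Step 3. The limit.* Let $x^*\in F$ and $z^*=(x^*,Q_CT_2x^*)$. Accretivity and (1.2) give
$$\langle\mathcal Nz_\varepsilon,j(z_\varepsilon-z^*)\rangle\ge\langle\mathcal Nz^*,j(z_\varepsilon-z^*)\rangle\ge0.$$
By the last assertion of Lemma 2.5, it follows that
$$\langle x_\varepsilon-Sx_\varepsilon,j(x_\varepsilon-x^*)\rangle+\varepsilon\langle x_\varepsilon-u,j(x_\varepsilon-x^*)\rangle\le0.\tag{3.17}$$
The first term is nonnegative. Therefore
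$$\langle x_\varepsilon-u,j(x_\varepsilon-x^*)\rangle\le0,\tag{3.18}$$
and so $\|x_\varepsilon-x^*\|\le\|u-x^*\|$. Since $y_\varepsilon=Q_CT_2x_\varepsilon$, the rational function $z_\varepsilon$ is bounded. It thus has a limit $(\bar x,\bar y)$ as $\varepsilon\to0$, which we read off from its lowest-order coefficients.

Letting $\varepsilon\to0$ in (3.17) gives
$$\langle S\bar x-x^*,j(\bar x-x^*)\rangle\ge\|\bar x-x^*\|^2.$$
As $\|S\bar x-x^*\|\le\|\bar x-x^*\|$, this forces $j(S\bar x-x^*)=j(\bar x-x^*)$. By (2.1), $S\bar x=\bar x$. Passing to the limit in the variational inequality of Lemma 2.5, we see that $(\bar x,\bar y)$ solves (1.2). Hence $\bar x\in F$, and (3.18) shows that $\bar x=Q_Fu$.

*Step 4. The reduction.* Consider a system (2.3). Choose $b$, of polynomial size, so that all its Lipschitz constants are at most $1-2^{-b}$. Put $d=2n$, and define
$$(Tv)_{2i-1}=f_i(v_2,v_4,\dots,v_{2n}),\qquad(Tv)_{2i}=f_i'(v_2,v_4,\dots,v_{2n}).$$
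Apply Theorem 3.1 with $\omega=1$. The operator $A$ in (3.2) is rational and affine. By Theorem 3.1(2), the set
$$C=\{x:x_{2i}\ge0,\ i=1,\dots,n\}$$
is a coordinate cone in $E$. Take $B=A$, $S=I$, $\lambda=\mu=1$, and $u=0$. The mapping $Q_C(I-A)$ is a contraction, with a fixed point $x^*=Uv^*$. Hence $(x^*,x^*)$ is the only solution of (1.2).

The equation $x^*=Q_C(x^*-Ax^*)$ says that
$$(Ax^*)_{2i-1}=0,\qquad\min\{x^*_{2i},(Ax^*)_{2i}\}=0.$$
The first equation gives $v^*_{2i-1}=(Tv^*)_{2i-1}$. Consequently,
$$x^*_{2i}=\tau^{2i}\big(v^*_{2i}-(Tv^*)_{2i-1}\big),\qquad(Ax^*)_{2i}=c(\tau\sigma)^{2i}\big(v^*_{2i}-(Tv^*)_{2i}\big).$$
The second equation now shows that $(v_2^*,v_4^*,\dots,v_{2n}^*)$ solves (2.3).

Suppose that $(x,y)$ has $s$ bits of accuracy. The contraction property gives
$$\frac c{16}\big(\|x-x^*\|+\|y-x^*\|\big)\le2^{1-s}\|x^*\|.$$
By (3.6), $\|x^*\|\le3\|v^*\|_\infty$. Using (3.5), we obtain
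$$\|U^{-1}x-v^*\|_\infty\le192\,c^{-1}\tau^{-d}\,2^{-s}\|v^*\|_\infty.\tag{3.19}$$
So a polynomially large $s$ suffices to recover the solution of (2.3). Lemma 2.3 completes the proof. $\square$

*Remark 3.3.* For $r=2$, the spaces in Theorem 3.2(2) are uniformly convex and 2-uniformly smooth, and $\lambda=\mu=1<\kappa/K^2$. Thus the hard instances satisfy all the hypotheses of [6, Theorem 3.1]. By (2.4) and (3.1), we even have $2K^2\le q-1+\gamma$. So $K$ can be arbitrarily close to its Hilbert space value $1/\sqrt2$.

The next theorem shows that the gap $q-r$ also controls how much accuracy can be obtained cheaply.

**Theorem 3.4.** *Given $r,q,\kappa$ and an affine instance in $\mathcal E(r,q,\kappa)$ whose set $C$ is a coordinate cone, one can compute a pair with $s$ bits of accuracy in time polynomial in $s$, the length of the input, and*
$$\chi=4\kappa^2\big(90\,d\,\kappa\,2^s\big)^{(q-r)/(r-1)}.\tag{3.20}$$

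*Proof.* Put $\varepsilon=2^{-s}/3$ and $\zeta=(\varepsilon/(30d\kappa))^{1/(r-1)}$. In the notation of the preceding proof, consider (2.6) on $C\times C$ for $\mathcal L=\mathcal N+\varepsilon I$. It is solvable by Lemma 2.5. Its matrix $M$ is given by (3.15), with the linear part $L$ of $\mathcal L$ in place of $L_\varepsilon$ and with $\|a_k\|_\infty=1$.

Fix $\xi\ne0$. Write $h=(h',h'')$, $\rho=\max\{\|h'\|,\|h''\|\}$, and $t_k=(M\xi)_k$. Then
$$|\xi_k|\le\|Lh\|_\infty\le3\rho,\qquad\sum_k\xi_k\langle a_k,jh\rangle=\langle Lh,jh\rangle\ge\varepsilon\rho^2.$$
Since $1\le\|a_k\|\le2$, Lemma 2.7 gives
$$\kappa^{-1}\rho^{2-q}|t_k|^q\le t_k\langle a_k,jh\rangle\le4\kappa\rho^{2-r}|t_k|^r.$$

If $|t_k|\ge\zeta\rho$, put $\theta_k=\langle a_k,jh\rangle/t_k$. Otherwise put $\theta_k=1$, and note that in this case $|\langle a_k,jh\rangle-t_k|\le5\kappa\zeta^{r-1}\rho$. All the weights lie in $[\kappa^{-1}\zeta^{q-2},4\kappa\zeta^{r-2}]$. As there are at most $2d$ constraints,
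$$\sum_k\theta_k\xi_kt_k\ge\varepsilon\rho^2-30d\kappa\zeta^{r-1}\rho^2=0.$$
Hence (2.2) holds with the constant $4\kappa^2\zeta^{r-q}=\chi$. Lemma 2.2 yields a solution $z=(x,y)$ of (2.6) within the stated time.

By Lemmas 2.1 and 2.5, $x=Q_C(T_1y-\varepsilon x)$ and $y=Q_C(T_2x-\varepsilon y)$. The left side of (3.13) is therefore at most $\varepsilon(\|x\|+\|y\|)$. For any solution $z^*=(x^*,y^*)$ of (1.2), the argument that led to (3.17) gives $\langle z,j(z-z^*)\rangle\le0$. Thus $\|z\|\le2\|z^*\|$, and so $\|x\|+\|y\|\le3(\|x^*\|+\|y^*\|)$. This proves (3.13). $\square$

**Corollary 3.5.** *Consider affine instances on coordinate cones in the 2-uniformly smooth spaces of $\mathcal E(2,2+1/k,192)$, where the positive integer $k$ is part of the input and is written in unary.*

(1) *A pair with $k$ bits of accuracy can be computed in polynomial time.*

(2) *Fix $\theta>0$. If a pair with $\lceil k^{1+\theta}\rceil$ bits of accuracy can be computed in polynomial time, then simple stochastic games can be decided in polynomial time.*

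*Proof.* For $s=k$, the number (3.20) is $O(d)$. This gives (1).

For (2), apply Step 4 of the proof of Theorem 3.2, with $r=2$ and $q=2+1/k$, to a system (2.3) of length $\ell$. Here $\lceil q4^q\rceil\le192$. The definitions in Theorem 3.1 show that $\log(1/\tau)$, $\log\sigma$, and $\log(1/c)$ are $O(kd(d+b))$, with an absolute constant. The instance can therefore be built in time polynomial in $k$ and $\ell$. By (3.19), there is a polynomial $P$, independent of $k$, such that $kP(\ell)$ bits of accuracy determine the solution of (2.3). It remains to choose $k$, polynomial in $\ell$, with $k^\theta\ge P(\ell)$. $\square$

**Corollary 3.6.** *Fix $1<r\le2\le q<\infty$ with $r<q$. Let $E$ be the space of Theorem 3.1 with parameters $d,b$ and $\omega=0$. Let $T_0:[0,1]^d\to[0,1]^d$ be any nonexpansive mapping for the maximum norm. Then there is a contraction $V:[0,1]^d\to[0,1]^d$ for the norm of $E$, evaluated with one call to $T_0$, that has the following property. From any $x$ with*
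$$\|x-Vx\|\le c\,\tau^d2^{-b}/16,$$
*one computes in polynomial time a point $y$ with $\|y-T_0y\|_\infty\le3\cdot2^{-b}$. This tolerance has binary length polynomial in $d+b$.*

*Proof.* Let $Q$ truncate each coordinate to $[0,1]$. It is nonexpansive for the maximum norm. By Theorem 3.1(2) and Lemma 2.1, it is also nonexpansive in $E$.

Put $T=(1-\gamma)T_0Q$, define $A$ by (3.2), and let $V=Q(I-A)$. Then $V$ is a contraction with constant $1-c/16$. If $v^*$ is the fixed point of $T$, then $Uv^*$ lies in the cube and is the fixed point of $V$. Hence $\|x-Uv^*\|\le\tau^d\gamma$. Since $U$ is diagonal, the point $y=QU^{-1}x$ satisfies $\|y-v^*\|_\infty\le\gamma$. As $\|v^*-T_0v^*\|_\infty\le\gamma$, the conclusion follows. $\square$

*Remark 3.7.* Theorem 3.2(2) concerns a class of spaces. Individual members, such as $\ell_q^d$, admit polynomial algorithms on the cube [11, 12]. Corollary 3.6 shows that an algorithm whose polynomial bound used only the power-type constants of $\ell_q$, for some $q>2$, would also solve the open case of the maximum norm. Taking $q=2$ and $r<2$ shows that the same obstacle occurs in norms exponentially close to the Euclidean one. We have not determined whether Theorem 3.2(1) extends to general nonlinear mappings.
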